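# Identification of Error-in-Variables Switched Systems without Dwell Time: A Quasi-Polynomial Algorithm under Gaussian Dither

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the identification of a switched ARX system from one record of noisy inputs and outputs, when the hidden mode may change at every step. The noise is Gaussian, with known but arbitrarily large variances. We assume that the subsystems are separated by an angle and that the signals are sub-Gaussian with fading memory. We also assume that the regressors contain a Gaussian component, such as that produced by an input dither. Their distribution is otherwise unknown and may vary with time and with the mode. We show that one semidefinite program, followed by a spectral step, recovers the number of subsystems and all their models. For fixed angle, relative dither strength, accuracy and confidence, and $n_s$ comparably frequent subsystems with $n$ coefficients, the record length and running time are $(n(1+\sigma))^{O(\log n_s)}$ times the memory of the signals. Here $\sigma$ is the noise-to-signal ratio. We also show that every estimator needs $\sigma^{\Omega(\log n_s)}$ samples in the worst case. The method does not estimate the switching sequence.**

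***Index Terms*—Error-in-variables identification, switched systems, sums of squares, smoothed analysis.**

## I. Introduction

Fitting a switched model to data is difficult because the active subsystem is not observed [2], and the resulting optimization problem is NP-hard in the worst case [3]. The error-in-variables (EIV) setting adds a second difficulty, since the regressors are also measured with noise. An identification method should tolerate fast switching and large noise, and its cost should grow moderately with the order and the number of subsystems.

Existing methods meet only some of these requirements. Algebraic methods [4] allow arbitrary switching and can be corrected for large measurement noise [5]. However, they work in dimension $\binom{n+n_s-1}{n_s}$, which is exponential when $n$ and $n_s$ grow together. Polynomial optimization methods [6] also scale combinatorially. A recent stochastic optimization approach to the EIV problem appears in [7]. Sznaier, Zhang and Camps [1] avoid the combinatorial growth by comparing the Gram matrices of short data windows in a Riemannian geometry. Their guarantee requires small noise and a dwell time of at least $3n_a+2n_b+1$. They propose, as the next problem, removing the dwell time by semi-algebraic optimization.

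Related results in learning theory concern independent samples. For isotropic Gaussian regressors, mixtures of regressions and of hyperplanes can be learned in subexponential [8] and quasi-polynomial [9] time, and mixtures of regressions in polynomial time [10], [11]. Well-separated centered Gaussians with different covariances can be clustered in time polynomial in $n$ and triply exponential in a power of $1/w$, where $w$ is the smallest mixing weight [12]. List-decoding methods take time $n^{\mathrm{poly}(1/w)}$ [13], [14]. The fast methods among these do not cover switched dynamics. There the law of a regressor depends on the whole switching history and on an unknown input, so no two samples need have the same distribution.

This paper removes both the dwell time and the restriction to small noise, provided that the excitation has a Gaussian component. Let $\gamma$ be the relative variance of this component, and let $\theta$ be the sine of the smallest angle between subsystems. Under the tail and memory assumptions of Section II, we identify all subsystems to accuracy $\varepsilon$, with probability $1-\delta$, from moments of degree

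$$O\!\left(\frac{1}{\gamma\theta^{2}}\log\frac{2}{\theta w\varepsilon\delta}\right).$$

This degree does not depend on the noise level, and it depends on the order only through $\gamma$ and $\theta$. If $n_s=n$, $w\asymp1/n_s$ and the other parameters are fixed, the size of the problem drops from about $4^n$ for algebraic methods to $n^{O(\log n)}$. To our knowledge this is the first quasi-polynomial guarantee for EIV switched identification without dwell time. A lower bound shows that the logarithmic exponent of the noise level is optimal.

The idea is as follows. Gaussian excitation makes the characteristic function of the noiseless data decay rapidly in every direction except along the model vectors. On a large sphere, this function has one peak per subsystem. The shapes of the peaks are unknown, but we prove that their *polynomial majorant of minimum norm* is, up to a small error, the moment tensor of the model vectors. We also prove that a sum of squares of logarithmic degree certifies the majorization, so that this tensor can be computed.

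Several ingredients come from earlier work. Fourier methods were applied to mixed regression in [8], and dividing by the characteristic function of the noise is classical [15]. Optimal polynomial majorants are used for set approximation in [16], and sums of squares are used for noisy tensor decomposition in [17]. We rely on the certifiability theorem of [18] and on tensor decomposition by random contraction [19].

The result is a complexity guarantee. Its constants are large, and we report no experiments. It complements [1], which needs no dither and also segments the data.

Section II gives the background and states the problem. Section III presents the algorithm, its analysis and the lower bound. Section IV verifies the assumptions for several classes of systems, and Section V concludes. The proofs are collected in the Appendix.

## II. Preliminaries

### A. Notation

| Symbol | Meaning |
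|---|---|
| $\Vert\mathbf v\Vert$, $\Vert\mathbf M\Vert_2$ | Euclidean norm and spectral norm |
| $\sigma_j(\mathbf M)$ | $j$-th largest singular value of $\mathbf M$ |
| $\Vert p\Vert_1$ | sum of the moduli of the coefficients of a polynomial $p$ |
| $[f]_q$ | Taylor polynomial of $f(\mathbf v)$ at $\mathbf 0$, of total degree at most $q$ |
| $\langle P,Q\rangle$, $\Vert P\Vert_F$ | Frobenius inner product and norm |
| $c$, $C$ | positive universal constants |

We identify a form (a homogeneous polynomial) $P$ of degree $q$ with the symmetric tensor for which $P(\mathbf v)=\langle P,\mathbf v^{\otimes q}\rangle$. Running times count real arithmetic operations.

### B. Sum of Squares Certificates

Fix an integer $D$. We write $p\le_{\rm sos}q$ if $q-p$ agrees on the unit sphere of $\mathbb R^n$ with a sum of squares of polynomials of degree at most $2D$. This relation implies $p\le q$ on the sphere. It is transitive and is preserved by sums and expectations. It can be expressed as a semidefinite constraint of size $n^{O(D)}$ [20].

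**Lemma 1** ([18]). *There is a universal constant $C_0\ge1$ with the following property. Suppose that a random vector $\boldsymbol\mu$ satisfies $\mathbb E(\mathbf v^T\boldsymbol\mu)^{2j}\le j^j$ for all unit $\mathbf v$ and all integers $j\ge1$. Then, for every $j\ge1$, the polynomial*

$$(C_0j)^j\|\mathbf v\|^{2j}-\mathbb E(\mathbf v^T\boldsymbol\mu)^{2j}$$

*is a sum of squares.*

The theorem in [18] concerns centered sub-Gaussian vectors. Multiplying $\boldsymbol\mu$ by an independent random sign gives the form above.

**Lemma 2.** *(a) If $p$ is even and has degree at most $2D$, then $p\le_{\rm sos}\|p\|_1$.*

*(b) Let $g$ be an even univariate polynomial of degree at most $2D$ that is nonnegative on $[-1,1]$. Then $0\le_{\rm sos}g(\mathbf m^T\mathbf v)$ for every unit vector $\mathbf m$.*

### C. Problem Statement

Consider the system

$$
\begin{aligned}
\tilde y_t&=\sum_{k=1}^{n_a}a_k(s_t)\tilde y_{t-k}+\sum_{k=1}^{n_b}b_k(s_t)\tilde u_{t-k}+e_t,\\
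y_t&=\tilde y_t+\eta_t,\qquad u_t=\tilde u_t+\nu_t,
\end{aligned}\tag{1}
$$

with hidden mode $s_t\in\{1,\dots,n_s\}$. The noises $e,\eta,\nu$ are mutually independent, white, zero mean and Gaussian, with known variances $\sigma_e^2,\sigma_\eta^2,\sigma_\nu^2$. The model of [1] corresponds to $\sigma_e=0$.

Put $n=n_a+n_b+1\ge2$, and let $\mathbf m_i\in\mathbb R^n$ be the unit vector proportional to

$$[-1\ \ a_1(i)\cdots a_{n_a}(i)\ \ b_1(i)\cdots b_{n_b}(i)]^T.$$

Define the noiseless and measured data vectors

$$
\begin{aligned}
\mathbf x_t&=[\tilde y_t-e_t\ \ \tilde y_{t-1}\cdots\tilde y_{t-n_a}\ \ \tilde u_{t-1}\cdots\tilde u_{t-n_b}]^T,\\
\mathbf z_t&=[y_t\ \ y_{t-1}\cdots y_{t-n_a}\ \ u_{t-1}\cdots u_{t-n_b}]^T .
\end{aligned}
$$

Then $\mathbf m_{s_t}^T\mathbf x_t=0$. The difference $\mathbf z_t-\mathbf x_t$ is Gaussian, with covariance

$$\boldsymbol\Psi=\mathrm{diag}(\sigma_e^2+\sigma_\eta^2,\ \sigma_\eta^2\mathbf I_{n_a},\ \sigma_\nu^2\mathbf I_{n_b}).$$

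We take this difference to be independent of $\mathbf x_t$, as it is in open loop. Write $\sigma^2=\|\boldsymbol\Psi\|_2$ and $\boldsymbol\Pi_i=\mathbf I-\mathbf m_i\mathbf m_i^T$.

The following assumptions refer to the times $1,\dots,N$. The bounds $\theta,w,\gamma\in(0,1]$ are known.

- **A.1** *Distinguishability and activity.* For $i\ne j$, $1-(\mathbf m_i^T\mathbf m_j)^2\ge\theta^2$. Each frequency $w_i\doteq\frac1N\sum_t\Pr(s_t=i)$ is at least $w$.
- **A.2** *Light tails.* The signals are scaled so that $\mathbb E(\mathbf v^T\mathbf x_t)^{2j}\le j^j$ for all $t$, all unit $\mathbf v$ and all integers $j\ge1$.
- **A.3** *Gaussian component.* For each $t$, the pair $(s_t,\mathbf x_t)$ has the law of $(s,\boldsymbol\mu+\sqrt\gamma\,\boldsymbol\Pi_s\mathbf g)$, where $\mathbf g$ is standard normal and independent of $(s,\boldsymbol\mu)$. The law of $(s,\boldsymbol\mu)$ is unknown and may depend on $t$.
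- **A.4** *Fading memory.* For some $\tau\ge1$, every 1-Lipschitz function $f:\mathbb R^n\to[-1,1]$ satisfies $|\mathrm{Cov}(f(\mathbf z_t),f(\mathbf z_{t'}))|\le3e^{-|t-t'|/\tau}$.

Because A.2 fixes the units, $\sigma$ and $\gamma$ are relative to the size of the signal. Assumption A.3 replaces the informativity condition that [1] imposes on windows without switches. The switching signal can be deterministic, and it can depend on the non-Gaussian part of the excitation. No assumption limits the switching rate.

**Problem 1.** *Given $\mathbf z_1,\dots,\mathbf z_N$, the matrix $\boldsymbol\Psi$ and the bounds $\theta,w,\gamma$, find $n_s$ and estimate every $\mathbf m_i$ and $w_i$.*

## III. EIV Identification via a Minimum Norm Majorant

Given an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, set

$$
\begin{gathered}
\kappa=\frac{\delta\theta w^3}{2},\qquad \zeta=\Big(\frac{\varepsilon\delta\kappa}{1000}\Big)^2,\qquad
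\ell=1+\Big\lceil\frac{2}{\theta^2}\log\frac1\zeta\Big\rceil,\\
\omega^2=\frac{4\ell}{\gamma},\qquad D=\lceil5C_0\omega^2\rceil .
\end{gathered}\tag{2}
$$

The algorithm first estimates the form

$$T(\mathbf v)\doteq\sum_{i=1}^{n_s}w_i(\mathbf m_i^T\mathbf v)^{2\ell},\tag{3}$$

and then reads the subsystems from it.

---

**Algorithm 1** Majorant based switched system identification

**Step 1: Noise removal.** From the empirical moments, compute

$$\hat F(\mathbf v)=\Big[e^{\omega^2\mathbf v^T\boldsymbol\Psi\mathbf v/2}\,\frac1N\sum_{t=1}^N\cos(\omega\mathbf v^T\mathbf z_t)\Big]_{2D}.$$

**Step 2: Majorization.** Over forms $P$ of degree $2\ell$, solve

$$\min\ \|P\|_F^2\quad\text{subject to}\quad \hat F\le_{\rm sos}P+4\zeta .\tag{4}$$

**Step 3: Extraction.** Draw an $n\times n$ matrix $\boldsymbol\Gamma$ with independent standard normal entries. Contract two indices of $P$ with $\boldsymbol\Gamma$, and arrange the result as a symmetric $n^{\ell-1}\times n^{\ell-1}$ matrix $\mathbf A(P)$.

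For each unit eigenvector $\hat{\mathbf f}_i$ of $\mathbf A(P)$ whose eigenvalue has modulus above $\kappa/2$:

- reshape $\hat{\mathbf f}_i$ as an $n\times n^{\ell-2}$ matrix, and let $\hat{\mathbf m}_i$ be its leading left singular vector;
- set $\hat w_i=\langle P,\hat{\mathbf m}_i\otimes\hat{\mathbf m}_i\otimes\hat{\mathbf f}_i\otimes\hat{\mathbf f}_i\rangle$.

**Outputs:** the pairs $(\hat{\mathbf m}_i,\hat w_i)$.

---

**Theorem 1.** *Assume A.1–A.4. The integer $D$ in (2) satisfies*

$$D\le\frac{C}{\gamma\theta^2}\log\frac{2}{\theta w\varepsilon\delta}.$$

*Suppose that*

$$N\ge\tau\,\big(n(1+\sigma)\big)^{16D}.\tag{5}$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns exactly $n_s$ pairs. Up to ordering and the signs of the $\hat{\mathbf m}_i$, they satisfy*

$$\|\hat{\mathbf m}_i-\mathbf m_i\|\le\varepsilon,\qquad|\hat w_i-w_i|\le\varepsilon,\qquad i=1,\dots,n_s .$$

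*The algorithm reads the data once and uses $N\,n^{O(D)}$ operations.*

The ARX coefficients are obtained by scaling $\hat{\mathbf m}_i$ so that its first entry is $-1$. We now analyze the three steps, assuming A.1–A.4 throughout.

### A. Step 1: Noise Removal

Let $(s,\mathbf x)$ denote $(s_t,\mathbf x_t)$ at an independent, uniformly random time. Define

$$\Phi(\mathbf v)=\mathbb E\cos(\omega\mathbf v^T\mathbf x),\qquad F=[\Phi]_{2D}.$$

The exponential factor in Step 1 cancels the effect of the noise exactly in expectation. The noise level therefore affects the record length, but not the degree.

**Lemma 3.** *If (5) holds, then $\|\hat F-F\|_1\le\zeta$ with probability at least $1-\zeta$.*

### B. Step 2: Majorization

Integrating out the Gaussian component in A.3 gives

$$\Phi(\mathbf v)=\mathbb E\big[\cos(\omega\mathbf v^T\boldsymbol\mu)\,e^{-2\ell\,\mathbf v^T\boldsymbol\Pi_s\mathbf v}\big].\tag{6}$$

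The unknown part of the excitation appears only in the cosine. This factor never exceeds one, and it equals one at $\mathbf v=\mathbf m_s$. Hence $T$ is approximately an upper envelope of $\Phi$ on the sphere, and it touches $\Phi$ at the model vectors. The next result shows that the envelope property has a certificate of low degree.

**Theorem 2.** *We have $F\le_{\rm sos}T+3\zeta$, and $F(\mathbf m_i)\ge w_i-2\zeta$ for every $i$.*

The reason for minimizing the Frobenius norm is the identity

$$\langle P,T\rangle=\sum_iw_iP(\mathbf m_i).\tag{7}$$

Every majorant is approximately at least as large as $T$ at the model vectors. By (7), all majorants then lie, up to a small error, in the half-space $\langle P,T\rangle\ge\|T\|_F^2$. The point of minimum norm in this half-space is $T$.

**Theorem 3.** *Suppose that $\|\hat F-F\|_1\le\zeta$. Then $T$ is feasible for (4). Moreover, $\|P-T\|_F\le5\sqrt\zeta$ for every form $P$ of degree $2\ell$ such that*

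$$\|P\|_F^2\le\|T\|_F^2+\zeta\quad\text{and}\quad\hat F\le P+5\zeta\ \text{ on the unit sphere}.\tag{8}$$

Condition (8) shows that it is enough to solve (4) to accuracy $\zeta$ in the objective and in the constraint. No rank constraint is involved.

### C. Step 3: Extraction

The vectors $\mathbf m_i$ may be linearly dependent, and $n_s$ may greatly exceed $n$. Their tensor powers of order $\ell-1$ are nevertheless almost orthonormal, which is all that Step 3 needs.

**Lemma 4.** *If $\|P-T\|_F\le5\sqrt\zeta$, then Step 3 returns the pairs described in Theorem 1 with probability at least $1-3\delta/4$.*

The method of [1] segments the record and then groups the Gram matrices that belong to each subsystem. The noiseless Gram matrix of subsystem $i$,

$$\mathbf G_i\doteq\frac1N\sum_t\mathbb E\big[\mathbf x_t\mathbf x_t^T\,\mathbf 1\{s_t=i\}\big],$$

can also be recovered without segmentation. It is given by the curvature of the corresponding peak.

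**Corollary 1.** *Assume (5) and $\varepsilon\sqrt D\le1$. With probability at least $1-\delta$, the conclusions of Theorem 1 hold and, for every $i$,*

$$\big\|-\omega^{-2}\nabla^2\hat F(\hat{\mathbf m}_i)-\mathbf G_i\big\|_2\le C\varepsilon\sqrt D .$$

### D. Optimality of the Noise Exponent

For fixed $\gamma,\theta,\varepsilon,\delta$ and $w=1/n_s$, the record length (5) grows with the noise as $\sigma^{O(\log n_s)}$. This order of the exponent cannot be improved, whatever the computational effort. The proof combines the moment matching method (see [21]) with a Gilbert–Varshamov argument.

**Theorem 4.** *Let $n_b\ge60$ be a multiple of 10, $n_a=0$, $n_s=2^{n_b/2}$ and $\sigma>0$. There are two systems that satisfy A.1–A.4 with $\theta=0.4$, $w=1/n_s$, $\gamma=1/2$ and $\tau=n$, and that have the following property. Suppose that, for both systems, an estimator returns with probability at least $2/3$ a vector within distance $0.2$ of some $\pm\mathbf m_i$. Then*

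$$N\ge\tfrac13\,\sigma^{(\log_2n_s)/5}.$$

## IV. Examples

We first express A.2–A.4 in system terms. Let (1) run for all $t\in\mathbb Z$, with input

$$\tilde u_t=r_t+\xi_t.$$

Here $\xi$ is a zero mean white Gaussian dither of variance $\sigma_\xi^2>0$, and $r$ is a reference signal. Neither is observed separately. The processes $r,\xi,e,\eta,\nu$ are independent.

Assume that $r$ is $h$-dependent, so that its past up to time $t$ is independent of its future after time $t+h$. Assume also that

$$\Big\|\sum_tc_tr_t\Big\|_{L^{2j}}\le\sigma_r\sqrt j\,\|c\|$$

for all square summable sequences $c$ and all $j\ge1$. A random binary sequence satisfies these conditions with $h=0$ and $\sigma_r=1$.

**Proposition 1.** *Fix any deterministic switching sequence. Suppose that the response of $\tilde y_t$ to a unit impulse in $e_{t-k}$ has modulus at most $M\varrho^k$, with $\varrho<1$. Let $\mathbf W_t$ be the covariance of $\mathbf x_t$ when $r=0$, and suppose that*

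$$0<\underline W\le\sigma_{n-1}(\mathbf W_t)\le\sigma_1(\mathbf W_t)\le\overline W\quad\text{for all }t.$$

*After all signals are divided by $(1+\sigma_r/\sigma_\xi)\overline W^{1/2}$, A.2–A.4 hold with*

$$\gamma=\frac{\underline W}{(1+\sigma_r/\sigma_\xi)^2\,\overline W},\qquad \tau=2(n+h)+\frac{2+2\log(1+2\Lambda)}{1-\varrho}.$$

*Here $\Lambda=\sqrt n\,M\bar d/(1-\varrho)$, and $\bar d$ bounds the $L^2$ norm of $d_t\doteq\sum_kb_k(s_t)\tilde u_{t-k}+e_t$ in the new units.*

Thus $1/\gamma$ is the condition number of a reachability Gramian, multiplied by a reference-to-dither factor. In the first three examples we take $\sigma_r\le\sigma_\xi=1$ before scaling.

### A. Long Memory without Process Noise

Let $\sigma_e=0$ and $n_a=1$. Suppose that every mode satisfies

$$|a_1(i)|\le1/4,\qquad\|\mathbf b(i)\|\le1,\qquad|b_{n_b}(i)|\ge1/2.$$

Under any switching, the input coefficients of $\tilde y_{t-1}$ have norm at most $4/3$. The coefficient of $\tilde u_{t-1-n_b}$, which is not a regressor, has modulus at least $1/2-1/3=1/6$.

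For $r=0$, let $V$ be the variance of $v_0\tilde y_{t-1}+\sum_kv'_k\tilde u_{t-k}$. The preceding bounds give $|v_0|\le6\sqrt V$ and $\|\mathbf v'\|\le9\sqrt V$. By eigenvalue interlacing we may take $\underline W=1/117$. We may also take $\overline W=5$.

Hence $\gamma\ge1/2340$ for every $n_b$, every $n_s$ and every switching sequence. This class contains $2^{\Omega(n_b)}$ models separated by a constant angle. For fixed $\theta,\varepsilon,\delta$ and $w\ge n_s^{-O(1)}$, Theorem 1 applies with $D=O(\log 2n_s)$.

### B. Arbitrary Autoregressive Order

Let $\sigma_e=1$ and $\sum_k\max_i|a_k(i)|\le1/2$, and put $B=\sum_k\max_i|b_k(i)|$. For $n_a\ge1$, the stability hypothesis holds with $M=1$ and $\varrho=2^{-1/n_a}$.

On $\ell^2(\mathbb Z)$, the operator $(\tilde y,\tilde u)\mapsto(e,\tilde u)$ has norm at most $2+B$. Its inverse has norm at most $2+2B$. We may therefore take $\underline W=(2+B)^{-2}$ and $\overline W=(2+2B)^2$, which gives

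$$\gamma\ge\frac1{64(1+B)^4}$$

for all orders and all switching sequences. Systems without an input are included, with the process noise supplying the Gaussian component.

### C. Switching Scheduled by the Reference

Let $n_a=0$ and $\|\mathbf b(i)\|\le1$. Let $(s_t,r_t)$ be jointly $h$-dependent and independent of $\xi,e,\eta,\nu$. The mode may depend on the reference in any way compatible with this condition. The regressors can then have a different non-Gaussian law in every mode.

Conditioning on $(s,r)$ gives A.3, and A.4 holds with $\tau=n+h$. For A.2, bound the output by the maximum of the $n_s$ possible outputs and use moments of order $2j\lceil\log2n_s\rceil$. This gives a scale factor $O(\sqrt{\log 2n_s})$, so $\gamma\ge c/\log 2n_s$. With the remaining parameters as in Example A, $D=O(\log^2 2n_s)$.

### D. Excitation without a Gaussian Component

Assumption A.3 cannot simply be omitted. Let $\tilde u_t$ be independent uniform signs, and let the mode be independent and uniform at each step. Consider the two systems

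$$\tilde y_t=\pm\tilde u_{t-1}\qquad\text{and}\qquad\tilde y_t=\pm\tilde u_{t-2},$$

where the mode selects the sign. After scaling, both satisfy A.1, A.2 and A.4. In both, the output is a sequence of uniform signs independent of the input. No estimator can distinguish them, even without noise.

## V. Conclusions

For separated subsystems and sub-Gaussian signals with fading memory, a Gaussian component in the excitation can replace both the dwell time and the small noise requirement in EIV switched identification. When this component has constant relative strength, one semidefinite program of logarithmic degree determines all subsystems. The exponent of the noise level in the record length has the optimal order in $n_s$.

Two questions remain open. The first is whether the factor $n^{O(\log n_s)}$ can be made polynomial. The second is the best dependence on $\gamma$. This matters for nearly non-minimal systems and for narrowband references, where $\gamma$ is small and the present bound is weak.

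## Appendix

We repeatedly use the inequality $j^j/(2j)!\le1/j!$. We also use two consequences of (2). First, for $i\ne j$,

$$|\mathbf m_i^T\mathbf m_j|^{\ell-1}\le e^{-\theta^2(\ell-1)/2}\le\zeta,\qquad e^{-\ell}\le\zeta^2.\tag{9}$$

Second, put $L=C_0\omega^2+2\ell$, so that $L\le\frac32C_0\omega^2$. Then

$$\sum_{j>D}\frac{L^j}{j!}\le2^{-D}e^{2L}\le e^{-(5\log2-3)C_0\omega^2}\le e^{-\ell}\le\zeta.\tag{10}$$

### Proof of Lemma 2

(a) A monomial of degree $2j$ is a product $p_1p_2$ of two monomials of degree $j$. We have

$$\pm p_1p_2\le_{\rm sos}\tfrac12(p_1^2+p_2^2)\le_{\rm sos}\|\mathbf v\|^{2j},$$

and the right side equals one on the sphere. Summing over the monomials of $p$ proves the claim.

(b) By the theorem of Lukács [22, Theorem 1.21.1], $g(x)=g_0(x)^2+(1-x^2)g_1(x)^2$, with $\deg g_0\le D$ and $\deg g_1\le D-1$. On the sphere, $1-(\mathbf m^T\mathbf v)^2=\|(\mathbf I-\mathbf m\mathbf m^T)\mathbf v\|^2$, which is a sum of squares of linear forms. □

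### Proof of Lemma 3

Fix a monomial $p$ of degree $q=2j$, with $1\le j\le D$. Put $\rho=2(1+\sigma)\sqrt{nj}$ and $\mathbf Z_t=\mathbf z_t/\rho$. By A.2, each coordinate of $\mathbf z_t$ has $L^{2k}$ norm at most $(1+\sigma)\sqrt k$. Taking $k=4j$ and applying Minkowski's inequality gives $\mathbb E\|\mathbf Z_t\|^{4q}\le1$.

Let $\pi_R$ be the projection onto the ball of radius $R\ge1$. The function $\mathbf z\mapsto p(\pi_R(\mathbf z/\rho))/(qR^q)$ is admissible in A.4. Both $p(\mathbf Z_t)$ and $p(\pi_R\mathbf Z_t)$ have $L^2$ norm at most one, and

$$\|p(\mathbf Z_t)-p(\pi_R\mathbf Z_t)\|_{L^2}\le\big\|\,\|\mathbf Z_t\|^q\,\mathbf 1\{\|\mathbf Z_t\|>R\}\big\|_{L^2}\le R^{-q}.$$

For $l=|t-t'|$, choose $R^q=e^{l/(3\tau)}$. This gives

$$|\mathrm{Cov}(p(\mathbf Z_t),p(\mathbf Z_{t'}))|\le3q^2R^{2q}e^{-l/\tau}+2R^{-q}\le5q^2e^{-l/(3\tau)}.$$

Since $\sum_{l\in\mathbb Z}e^{-|l|/(3\tau)}\le7\tau$, the average $\frac1N\sum_tp(\mathbf z_t)$ has standard deviation at most $12j\rho^{2j}\sqrt{\tau/N}$.

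Let $H=[\frac1N\sum_t\cos(\omega\mathbf v^T\mathbf z_t)]_{2D}$. Expanding $(\mathbf v^T\mathbf z_t)^{2j}$ into $n^{2j}$ terms yields

$$
\begin{aligned}
\mathbb E\|H-\mathbb EH\|_1&\le\sum_{j=1}^D\frac{(\omega n)^{2j}}{(2j)!}\,12j\,\big(4(1+\sigma)^2nj\big)^j\sqrt{\tau/N}\\
&\le12D\,e^{\omega^2}\big(4n^3(1+\sigma)^2\big)^D\sqrt{\tau/N}.
\end{aligned}
$$

Next let $K=[e^{\omega^2\mathbf v^T\boldsymbol\Psi\mathbf v/2}]_{2D}$. Since $\boldsymbol\Psi$ is diagonal, $\|K\|_1\le e^{\omega^2}(n(1+\sigma)^2)^D$. Independence of the noise gives

$$\mathbb E\cos(\omega\mathbf v^T\mathbf z_t)=e^{-\omega^2\mathbf v^T\boldsymbol\Psi\mathbf v/2}\,\mathbb E\cos(\omega\mathbf v^T\mathbf x_t),$$

so $\hat F-F=[K(H-\mathbb EH)]_{2D}$.

The norm $\|\cdot\|_1$ is submultiplicative and does not increase under truncation. Also, $D\ge20$ and $\omega^2\le D/5$ imply $12D\,e^{2\omega^2}4^D\le8^D\le n^{3D}$. Therefore

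$$\mathbb E\|\hat F-F\|_1\le\big(n(1+\sigma)\big)^{7D}\sqrt{\tau/N}\le2^{-D}\le\zeta^2.$$

Markov's inequality completes the proof. □

### Proof of Theorem 2

Averaging A.3 over time, we may write $\mathbf x=\boldsymbol\mu+\sqrt\gamma\,\boldsymbol\Pi_s\mathbf g$, with $\mathbf g$ independent of $(s,\boldsymbol\mu)$ and $\Pr(s=i)=w_i$. Since $\mathbf m_s^T\mathbf x=0$, we have $\mathbf m_s^T\boldsymbol\mu=0$. By conditional Jensen's inequality and A.2, $\boldsymbol\mu$ satisfies the hypothesis of Lemma 1.

Introduce the random polynomials

$$\alpha=\omega\,\mathbf v^T\boldsymbol\mu,\qquad\beta=2\ell\,\mathbf v^T\boldsymbol\Pi_s\mathbf v .$$

By (6), $F=\mathbb E\,[e^{-\beta}\cos\alpha]_{2D}$.

*Removing the cosine.* We have

$$e^{-\beta}\cos\alpha=e^{-\beta}-S^2,\qquad S\doteq\sqrt2\,\sin(\alpha/2)\,e^{-\beta/2}.$$

Let $S_j$ be the homogeneous part of $S$ of degree $j$ in $\mathbf v$. Then

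$$[e^{-\beta}\cos\alpha]_{2D}=[e^{-\beta}]_{2D}-([S]_{2D})^2+\mathcal R,\qquad \mathcal R\doteq\sum_{\substack{j,j'\le2D\\ j+j'>2D}}S_jS_{j'}.\tag{11}$$

The subtracted term is the square of a polynomial of degree at most $2D$. It remains to bound the other two terms.

*The remainder.* Since $S$ is odd in $\alpha$,

$$\mathcal R=\sum_{\substack{p\ge1,\ q\ge0\\D<p+q\le2D}}c_{pq}\,\alpha^{2p}\beta^q$$

with deterministic coefficients. Replacing the Taylor coefficients of $S$ by their moduli and squaring gives $(\cosh\alpha-1)e^{\beta}$. Hence $|c_{pq}|\le1/((2p)!\,q!)$.

Both $\beta$ and $2\ell\|\mathbf v\|^2-\beta$ are sums of squares. Consequently so is $(2\ell\|\mathbf v\|^2)^q-\beta^q$, and

$$0\le_{\rm sos}\alpha^{2p}\beta^q\le_{\rm sos}(2\ell)^q\alpha^{2p}.$$

Lemma 1 gives $\mathbb E\alpha^{2p}\le_{\rm sos}(C_0\omega^2p)^p$. All these certificates use squares of polynomials of degree at most $p+q\le2D$. By (10),

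$$\mathbb E\mathcal R\le_{\rm sos}\sum_{p+q>D}\frac{(C_0\omega^2)^p(2\ell)^q}{p!\,q!}=\sum_{j>D}\frac{L^j}{j!}\le\zeta.\tag{12}$$

*The Gaussian factor.* For $x\in[0,1]$ we have

$$e^{-2\ell(1-x)}\le x^\ell+\zeta.$$

For $x\ge1/2$ this follows from $\log x\ge-2(1-x)$, and for $x\le1/2$ it follows from (9). By (10), truncating the exponential series after the term of order $D$ changes the left side by at most $\zeta$. Apply Lemma 2(b) to the resulting polynomial inequality, with $x=(\mathbf m_s^T\mathbf v)^2$. This gives

$$[e^{-\beta}]_{2D}\le_{\rm sos}(\mathbf m_s^T\mathbf v)^{2\ell}+2\zeta.\tag{13}$$

Taking expectations in (11) and using (12) and (13) proves $F\le_{\rm sos}T+3\zeta$.

*Values at the model vectors.* Take $\mathbf v=\mathbf m_i$ in (6). On the event $s=i$ the integrand equals one. On its complement the integrand has modulus at most $e^{-2\ell\theta^2}\le\zeta$. Thus $\Phi(\mathbf m_i)\ge w_i-\zeta$.

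Finally, for unit $\mathbf v$, Taylor's theorem, A.2 and (10) give

$$|F(\mathbf v)-\Phi(\mathbf v)|\le\frac{\omega^{2D+2}(D+1)^{D+1}}{(2D+2)!}\le\zeta.\tag{14}$$

Hence $F(\mathbf m_i)\ge w_i-2\zeta$. □

### Proof of Theorem 3

Lemma 2(a) and Theorem 2 give $\hat F\le_{\rm sos}F+\zeta\le_{\rm sos}T+4\zeta$, so $T$ is feasible.

If $P$ satisfies (8), then $P(\mathbf m_i)\ge F(\mathbf m_i)-6\zeta\ge w_i-8\zeta$. Since $\sum_iw_i=1$, relations (7) and (9) yield

$$\langle P,T\rangle\ge\sum_iw_i^2-8\zeta,\qquad\|T\|_F^2=\sum_{i,j}w_iw_j(\mathbf m_i^T\mathbf m_j)^{2\ell}\le\sum_iw_i^2+\zeta .$$

Therefore

$$\|P-T\|_F^2\le2\|T\|_F^2+\zeta-2\langle P,T\rangle\le19\zeta.\qquad\square$$

### Proof of Lemma 4

Put $\mathbf f_i=\mathbf m_i^{\otimes(\ell-1)}$ and $\lambda_i=w_i\mathbf m_i^T\boldsymbol\Gamma\mathbf m_i$. Then $\mathbf A(T)=\sum_i\lambda_i\mathbf f_i\mathbf f_i^T$.

*Perturbation size.* By (9) and $n_s\le1/w$, the Gram matrix of the $\mathbf f_i$ is within $\zeta/w$ of the identity in spectral norm. The polar decomposition of $[\mathbf f_1\cdots\mathbf f_{n_s}]$ therefore gives orthonormal vectors $\mathbf o_i$ with $\|\mathbf f_i-\mathbf o_i\|\le\zeta/w$. Let $\mathbf A_0=\sum_i\lambda_i\mathbf o_i\mathbf o_i^T$.

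We have $\mathbb E\|\mathbf A(P)-\mathbf A(T)\|_F^2=\|P-T\|_F^2$ and $\sum_i\mathbb E|\lambda_i|\le1$. Hence

$$\mathbb E\|\mathbf A(P)-\mathbf A_0\|_2\le5\sqrt\zeta+2\zeta/w\le6\sqrt\zeta.$$

With probability at least $1-\delta/4$, it follows that

$$\Delta\doteq\|\mathbf A(P)-\mathbf A_0\|_2\le24\sqrt\zeta/\delta\le\varepsilon\kappa/40.\tag{15}$$

*Eigenvalue gaps.* Each $\lambda_i$ is a centered Gaussian of variance $w_i^2$. For $i\ne j$, the difference $\lambda_i-\lambda_j$ is a centered Gaussian of variance

$$w_i^2+w_j^2-2w_iw_j(\mathbf m_i^T\mathbf m_j)^2\ge w^2\theta^2.$$

There are at most $w^{-2}$ such variables in total. Each has modulus below $\kappa$ with probability at most $\kappa/(w\theta)$. With probability at least $1-\delta/2$, the numbers $0,\lambda_1,\dots,\lambda_{n_s}$ are therefore pairwise at least $\kappa$ apart.

*Recovery.* Assume that both events hold. By Weyl's inequality, exactly $n_s$ eigenvalues of $\mathbf A(P)$ have modulus above $\kappa/2$. They can be ordered so that $|\hat\lambda_i-\lambda_i|\le\Delta$.

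Since $\|(\mathbf A_0-\hat\lambda_i\mathbf I)\hat{\mathbf f}_i\|\le\Delta$, the component of $\hat{\mathbf f}_i$ orthogonal to $\mathbf o_i$ has norm at most $\Delta/(\kappa-\Delta)\le\varepsilon/39$. Thus $\|\hat{\mathbf f}_i-\mathbf f_i\|\le\varepsilon/10$ after a choice of sign.

Let $\mathbf Y$ be the reshaped $\hat{\mathbf f}_i$. Then $\|\mathbf Y\|_2\ge1-\varepsilon/10$ and $\|\boldsymbol\Pi_i\mathbf Y\|_2\le\varepsilon/10$. It follows that $\|\boldsymbol\Pi_i\hat{\mathbf m}_i\|\le\varepsilon/9$, so $\|\hat{\mathbf m}_i-\mathbf m_i\|\le\varepsilon/6$ after a choice of sign.

The unit tensor used to define $\hat w_i$ is then within $2(\varepsilon/6+\varepsilon/10)=8\varepsilon/15$ of $\mathbf m_i^{\otimes2\ell}$. Since $\|T\|_F\le1$ and $|T(\mathbf m_i)-w_i|\le\zeta$,

$$|\hat w_i-w_i|\le5\sqrt\zeta+8\varepsilon/15+\zeta\le\varepsilon.\qquad\square$$

### Proof of Theorem 1

The bound on $D$ follows from (2). Lemma 3, Theorem 3 and Lemma 4 give the stated accuracy, with failure probability at most $\zeta+3\delta/4\le\delta$.

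Step 1 accumulates $n^{O(D)}$ moments in one pass. Step 3 works with matrices of size $n^{O(\ell)}$.

For Step 2, write the certificate as $\boldsymbol\psi^T\mathbf Q\boldsymbol\psi$, with $\mathbf Q$ positive semidefinite. Here $\boldsymbol\psi$ is a basis of the polynomials of degree at most $2D$ on the sphere, orthonormal for the uniform probability measure. On the event of Lemma 3, the feasible point $P=T$ has $\|P\|_F\le1$. The trace of its matrix $\mathbf Q$ equals the spherical average of $T+4\zeta-\hat F$, which is at most 3 by (14).

The search can therefore be restricted to $\|P\|_F\le1$ and $\mathrm{tr}\,\mathbf Q\le3$. This is a bounded convex problem of dimension $n^{O(D)}$, and (8) tolerates an error $\zeta$ in both the objective and the constraint. The ellipsoid method [23] finds such a point in $n^{O(D)}$ operations. □

### Proof of Corollary 1

We work on the events of Lemmas 3 and 4. Fix a unit vector $\mathbf q$, and define

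$$\chi(\mathbf v)=\mathbb E[(\mathbf q^T\mathbf x)^2\cos(\omega\mathbf v^T\mathbf x)].$$

On the unit sphere, $\|\nabla^2(\hat F-F)\|_2\le4D^2\zeta$. By Taylor's theorem, Hölder's inequality and the last inequality in (14),

$$\big|-\omega^{-2}\mathbf q^T\nabla^2F(\mathbf v)\,\mathbf q-\chi(\mathbf v)\big|\le\frac{\omega^{2D}(D+1)^{D+1}}{(2D)!}\le\frac{(2D+2)^2}{\omega^2}\,\zeta.$$

The function $\chi$ is even. The Cauchy–Schwarz inequality and A.2 give $|\chi(\hat{\mathbf m}_i)-\chi(\mathbf m_i)|\le2\omega\varepsilon$.

At $\mathbf v=\mathbf m_i$, the event $s=i$ contributes exactly $\mathbf q^T\mathbf G_i\mathbf q$ to $\chi$. On the event $s\ne i$, Gaussian integration gives

$$
\begin{aligned}
\big|\mathbb E[(\mathbf q^T\mathbf x)^2e^{\mathrm i\omega\mathbf v^T\mathbf x}\mid s,\boldsymbol\mu]\big|
&=e^{-\beta}\big|(\mathbf q^T\boldsymbol\mu+\mathrm i\gamma\omega\,\mathbf q^T\boldsymbol\Pi_s\mathbf v)^2+\gamma\,\mathbf q^T\boldsymbol\Pi_s\mathbf q\big|\\
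&\le\zeta\big((\mathbf q^T\boldsymbol\mu)^2+\omega^2+1\big).
\end{aligned}
$$

Since $\omega^2\asymp D$ and $\zeta\le\varepsilon^2$, the total error is at most $C(\varepsilon\sqrt D+\varepsilon^2D)$, uniformly in $\mathbf q$. The hypothesis $\varepsilon\sqrt D\le1$ gives the claim. □

### Proof of Theorem 4

*Construction.* Put $q=n_b/10$. Choose a uniformly random subspace $\mathcal C'\subset\mathbb F_2^{n_b}$ of dimension $n_b/2+1$, and a uniformly random hyperplane $\mathcal C$ of $\mathcal C'$.

There are at most $2^{0.47n_b}$ nonzero words of weight at most $q$. Each belongs to $\mathcal C'\cup\mathcal C^\perp$ with probability at most $3\cdot2^{-n_b/2}$. Since $3\cdot2^{-0.03n_b}<1$, we can fix a choice for which neither $\mathcal C'$ nor $\mathcal C^\perp$ contains such a word.

Associate with each word $\mathbf c$ the coefficients $b_k=(-1)^{c_k}/\sqrt{n_b}$. The first system uses the words of $\mathcal C$, and the second uses those of $\mathcal C'\setminus\mathcal C$. In both, the modes are independent and uniform, and $\tilde u$ is an independent white Gaussian input of variance $1/2$. Take $\sigma_e=0$ and $\sigma_\eta=\sigma_\nu=\sigma$.

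Given the mode, $\mathbf x_t$ is a centered Gaussian with covariance between $\frac12\boldsymbol\Pi_{s_t}$ and $\mathbf I$. Data vectors at least $n$ steps apart are independent. This proves A.2–A.4.

For any two distinct words of $\mathcal C'$, the model vectors satisfy

$$\mathbf m^T\mathbf m'=(1+\mathbf b^T\mathbf b')/2\in[0,0.9].$$

This proves A.1 and gives $\|\mathbf m\pm\mathbf m'\|>0.4$. An estimator as in the statement therefore distinguishes the two systems. The total variation distance between their records must then be at least $1/3$.

*Distance between the records.* Revealing $\tilde u$ can only increase this distance. Given $\tilde u$, the outputs are independent. The density of $y_t/\sigma$ is the average over the modes of $\varphi(\cdot-X)$, where $\varphi$ is the standard normal density and $X=\sum_kb_k\tilde u_{t-k}/\sigma$.

By the choice of $\mathcal C^\perp$, any $q$ coefficients $b_k$ have independent uniform signs in both systems. The conditional moments of $X$ therefore agree up to order $q$.

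Expand $\varphi(\cdot-X)$ in powers of $X$ to order $q-1$. The remainder has $L^1$ norm at most

$$|X|^q\,\|\varphi^{(q)}\|_{L^1}/q!\le|X|^q/\sqrt{q!},$$

because the $q$-th Hermite polynomial has norm $\sqrt{q!}$ in $L^2(\varphi)$. Unconditionally, $X$ is Gaussian with variance $1/(2\sigma^2)$, so $\mathbb E|X|^q\le\sigma^{-q}\sqrt{q!}$.

The expected total variation distance for one output is thus at most $\sigma^{-q}$. For the whole record it is at most $N\sigma^{-q}$. Hence $N\ge\sigma^q/3$, with $q=(\log_2n_s)/5$. □

### Proof of Proposition 1

For a fixed switching sequence and a unit vector $\mathbf v$,

$$\mathbf v^T\mathbf x_t=\sum_kc_k(r_k+\xi_k)+\sum_kc'_ke_k,\qquad\sigma_\xi^2\|c\|^2+\sigma_e^2\|c'\|^2=\mathbf v^T\mathbf W_t\mathbf v\le\overline W.$$

The $L^{2j}$ norm of this variable is at most $\sqrt j\,(1+\sigma_r/\sigma_\xi)\overline W^{1/2}$. This gives A.2 after scaling.

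The part of $\mathbf x_t$ due to $(\xi,e)$ is Gaussian with covariance $\mathbf W_t$, and it is independent of the part due to $r$. Since $\mathbf W_t\mathbf m_{s_t}=\mathbf 0$, we have $\mathbf W_t\succeq\underline W\,\boldsymbol\Pi_{s_t}$. Splitting off a Gaussian with covariance $\underline W\,\boldsymbol\Pi_{s_t}$ gives A.3.

For A.4, write $\tilde y_t=\sum_{k\ge0}g_{t,k}d_{t-k}$, where $|g_{t,k}|\le M\varrho^k$. Let $l=t'-t\ge0$. If $l\le\tau$, the required bound exceeds one and there is nothing to prove.

If $l>\tau$, keep only the terms $k<l-n-h$ in the outputs contained in $\mathbf z_{t'}$. The resulting vector is independent of $\mathbf z_t$. Its expected distance from $\mathbf z_{t'}$ is at most $\Lambda\varrho^{l-n-h}$. By the choice of $\tau$,

$$l-n-h\ge\frac l2+\frac{\log(1+2\Lambda)}{1-\varrho}.$$

The covariance in A.4 is therefore at most

$$2\Lambda\varrho^{l-n-h}\le e^{-(1-\varrho)l/2}\le e^{-l/\tau}.\qquad\square$$
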